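# Approximately Truthful Single-Price Auctions for Federated Learning via Water-Filling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A data-rich seller who trains models with $N$ buyers through federated learning (FL) can sell the models by auction. When all winners must pay the same price, Li et al. (PVLDB 2024) choose that price with the exponential mechanism. Suppose values are at most 1 and a buyer may gain at most $\omega$ by misreporting. Their profit guarantee then loses a term of order at least $1/\omega$, so it is empty once $\omega\le 1/N$.

We give a single-price auction, free to post any price in $(0,1]$, that loses only $O(\min\{1/\omega,(\mathrm{OPT}/\omega)^{1/3}\})$ with probability one. Here $\mathrm{OPT}\le N$ is the best single-price profit. We prove that its worst-case loss is optimal among single-price auctions, up to a constant factor, for $\mathrm{polylog}(N)/N^2\le\omega\le 1/24$. For smaller $\omega$ the bounds agree within a factor $O(\log^3N)$, and exact truthfulness in expectation costs $\Omega(N)$. Finally, let test and production performance differ by sub-Gaussian noise of scale $\sigma$, and let $D=\min\{N,1/\sigma\}\ge256$. The worst-case cost of this noise is $\Theta(\sigma N\sqrt{\ln D})$.

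## 1 INTRODUCTION

FL lets an entity with little data improve its model with the help of an entity that has plenty, provided that the latter is paid. Li et al. [13] proposed to set the payment by auction. Each buyer bids a price per unit of model improvement, and the improvement is measured on a test set. The product of the two is her score. The seller chooses winners and payments from the scores, although a model's real value depends on its later performance in production.

They offer a profit-maximizing seller two choices. Random sampling [2] is truthful but charges two different prices. The exponential mechanism (EM) [14] charges one price but is only approximately truthful. With the price range normalized to 1, EM is $\omega$-approximately truthful for $\omega=e^\epsilon-1$. Their main guarantee for it [13, Theorem 5.4] is a profit of at least

$$\overline{\mathrm{OPT}}-\frac2\epsilon\ln\frac{2|\mathcal P|}{\delta}-\sigma N\sqrt{2\ln\frac{2N}{\delta}}\tag{1}$$

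with probability $1-\delta$. Here $\mathcal P$ is the set of candidate prices, $\sigma$ is the scale of the test noise, and $\overline{\mathrm{OPT}}$ is the best single-price profit under production performance.

Known tools can improve the first loss term by a logarithm. The consensus auctions of Goldberg and Hartline [10, 11] extract a randomly rounded estimate of the optimal profit, and an additive version of their idea loses $O(1/\omega)$. For a continuous range of values, we know of no worst-case guarantee below order $1/\omega$, and of no matching lower bound in terms of $\omega$.

**Challenges.** Three difficulties stand in the way of a tight answer.

*C1. Going beyond limited influence.* The analyses above bound a buyer's gain by her influence on the price distribution. They ignore that a buyer who shades her report may lose the model. To use this, the price must fall just below her score often enough whenever she has influence.

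*C2. Irregular auctions.* A general auction may put price mass in the gaps between scores and move that mass abruptly. A lower bound cannot assume that the price depends smoothly on the reports.

*C3. The test-production gap.* The last term of (1) guards against the worst of $N$ errors. Its cost per buyer therefore grows with the market, even at a fixed noise level.

**Contributions.** We assume that scores are at most 1 and that any price in $(0,1]$ may be posted. As in [13], truthfulness refers to test performance.

*1) A cube-root profit guarantee.* Section 4 gives an $\omega$-approximately truthful single-price auction whose loss on the test scores is always at most $\min\{4/\omega,\,8(\mathrm{OPT}/\omega)^{1/3}\}$. The loss per buyer vanishes as soon as $\omega N^2\to\infty$, whereas (1) needs $\omega N\to\infty$.

*2) A matching lower bound.* Section 5 shows that every such auction loses $\Omega(\min\{1/\omega,(N/\omega)^{1/3},N/\log^3N\})$ on some profile, for large $N$ and $\omega\le1/24$. At $\omega=0$ the loss is $\Omega(N)$.

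*3) The sharp cost of noise.* With $D=\min\{N,1/\sigma\}$, the worst-case expected cost of the gap is $(1+o(1))\,\sigma N\sqrt{2\ln D}$ as $D\to\infty$. The errors of different buyers may be dependent, and our lower bound uses dependent errors.

**Table 1: Worst-case loss of single-price auctions without noise.**

| Range of $\omega$ | Earlier techniques | This paper |
|---|---|---|
| $N^{-1/2}\le\omega\le1/24$ | $O(1/\omega)$ | $\Theta(1/\omega)$ |
| $\mathrm{polylog}(N)/N^2\le\omega\le N^{-1/2}$ | $O(\min\{1/\omega,N\})$ | $\Theta((N/\omega)^{1/3})$ |
| smaller $\omega>0$ | $O(N)$ | $\Omega(N/\log^3N)$ |
| $\omega=0$ | $O(N)$ | $\Theta(N)$ |

## 2 BACKGROUND

One seller with unlimited supply faces $N\ge2$ buyers. Each buyer has a private *score* in $[0,1]$, which is her value for winning. For a vector $\phi\in[0,1]^N$ of reported scores, define

$$n_\phi(p)=|\{i:\phi_i\ge p\}|,\qquad R_\phi(p)=p\,n_\phi(p),\qquad \mathrm{OPT}(\phi)=\max_{0\le p\le1}R_\phi(p).$$

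The seller's profit $\mathrm{SP}$ is the sum of the payments. We write $x_+=\max\{x,0\}$, and all auctions are assumed measurable.

### 2.1 Truthfulness in Single-Price Auctions

**Definition 2.1 (Single-price auction).** After seeing the reports, the auction draws a price $P\in[0,\infty]$. Buyers with $\phi_i>P$ win, buyers with $\phi_i<P$ lose, and ties are resolved arbitrarily. Winners pay $P$ and losers pay nothing.

Such an auction is individually rational and envy-free in every outcome, and its profit never exceeds $\mathrm{OPT}(\phi)$. In the auctions we construct, tied buyers win.

**Definition 2.2 ($\omega$-approximate truthfulness).** A winner's utility is her true score minus her payment, and a loser's utility is zero. An auction is *$\omega$-truthful* if, whatever the others report, no buyer can raise her expected utility by more than $\omega$ by misreporting. The case $\omega=0$ is truthfulness in expectation.

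### 2.2 Classic Auctions

**Exponential mechanism.** EM draws $p\in\mathcal P$ with probability proportional to $\exp(\epsilon R_\phi(p)/2)$ [14].

**Profit extraction.** For a fixed target $T>0$, this auction [10, 15] posts the lowest $p$ with $R_\phi(p)\ge T$. It sells nothing if there is no such price.

Profit extraction is truthful. To see this, fix the other reports and let $q$ be the price that results when buyer $i$ reports 1. Lowering her report to $w$ leaves $R_\phi$ unchanged on $[0,w]$ and can only lower it elsewhere. So she wins and pays $q$ if $w\ge q$, and she loses otherwise.

## 3 SINGLE-PRICE FL AUCTION PARADIGM

**Auction setting.** We use the template of [13]. Buyer $i$ earns $v_i$ per unit of model improvement. Training with the seller improves her model by $\hat\alpha_i$ on the test set and by $\bar\alpha_i$ in production. Her test score is $\hat\phi_i=v_i\hat\alpha_i$ and her production score is $\bar\phi_i=v_i\bar\alpha_i$. The auction runs on the test scores.

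**Assumption 1.** *Units are chosen so that $v_i\in[0,1]$ and $\hat\alpha_i,\bar\alpha_i\le1$. The seller may post any price in $(0,1]$ or decline to sell. Buyers do not collude.*

Our auctions see a buyer's bid and reported improvement only through their product. Definition 2.2 therefore covers misreports of either or both. Our prices are positive, so a buyer with a negative score cannot gain by winning. We replace negative scores by zero, which changes no optimum.

**Assumption 2.** *The $v_i$ and $\bar\alpha_i$ are fixed, and $\hat\alpha_i=\bar\alpha_i+\eta_i$. Each $\eta_i$ is zero-mean sub-Gaussian with variance proxy $\sigma^2$, where $0<\sigma\le1$. That is, $\mathbb E e^{x\eta_i}\le e^{x^2\sigma^2/2}$ for all real $x$. Independence is not required.*

**Adapted notations.** We write $\widehat{\mathrm{OPT}}=\mathrm{OPT}(\hat\phi)$, $\overline{\mathrm{OPT}}=\mathrm{OPT}(\bar\phi)$ and $D=\min\{N,1/\sigma\}$. Both optima range over all prices, so they are at least the optima over any candidate set $\mathcal P$.

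## 4 OPTIMIZED SELLER'S PROFIT WITH A SINGLE PRICE

Suppose a buyer with score $x$ reports $w<x$. She lowers the revenue curve only on $(w,x]$, and she loses whenever the price falls in that interval. We design a price density for which this loss cancels most of her gain from pushing the price down.

### 4.1 Approximate Truthfulness via Cubic Water-Filling

Fix $\nu>0$ and put $a=\sqrt{48/\nu}$. For a level $\lambda\ge a$, define

$$H(\lambda)=(a^2\lambda)^{1/3}\le\lambda,\qquad c(\lambda)=\frac{\nu}{6H(\lambda)}=\frac{8\lambda}{H(\lambda)^4},$$

$$f_{\phi,\lambda}(p)=c(\lambda)\,\frac{(R_\phi(p)-\lambda)_+^3}{p},\qquad 0<p\le1.\tag{2}$$

The mass $\int_0^1f_{\phi,\lambda}$ is continuous and nonincreasing in $\lambda$, and it vanishes for $\lambda\ge\mathrm{OPT}(\phi)$.

> **Sub-mechanism 1: Cubic water-filling, $\mathsf{CWF}(\nu)$**
>
> Let $\lambda$ be the smallest level in $[a,\infty)$ with $\int_0^1f_{\phi,\lambda}\le1$.
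> Draw $P$ with density $f_{\phi,\lambda}$, and set $P=\infty$ with the remaining probability.
>
> **Allocation rule:** every buyer with $\phi_i\ge P$ receives her model.
>
> **Payment rule:** every winner pays $P$.

If $\lambda>a$, the mass is exactly 1. After sorting, the mass has a closed form with $O(N)$ terms. The level and the price each come from a one-dimensional monotone search, which we treat as exact.

**Lemma 4.1.** *The chosen level satisfies $\mathrm{OPT}(\phi)\le\lambda+H(\lambda)$. With probability one, $\mathsf{CWF}(\nu)$ earns at least $\mathrm{OPT}(\phi)-(192\,\mathrm{OPT}(\phi)/\nu)^{1/3}$.*

*Proof.* Write $\mathrm{OPT}=kp^*$ with $k=n_\phi(p^*)$. Suppose that $h=\mathrm{OPT}-\lambda$ exceeds $H=H(\lambda)$. We have $R_\phi(p)\ge kp$ for $p\le p^*$, and $h^4/(\lambda+h)$ increases with $h$. Hence

$$\int_0^1f_{\phi,\lambda}\ge c(\lambda)\int_\lambda^{\lambda+h}\frac{(r-\lambda)^3}{r}\,dr\ge\frac{c(\lambda)h^4}{4(\lambda+h)}>\frac{c(\lambda)H^4}{4(\lambda+H)}\ge1.$$

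This contradicts the choice of $\lambda$ and proves the first claim.

If $\lambda>a$, then almost surely $R_\phi(P)>\lambda$. The loss is then at most $H(\lambda)\le(a^2\,\mathrm{OPT})^{1/3}$. If $\lambda=a$, then $\mathrm{OPT}\le2a$, so the loss is at most $\mathrm{OPT}\le(4a^2\,\mathrm{OPT})^{1/3}$. Finally, $4a^2=192/\nu$. □

**Lemma 4.2.** *$\mathsf{CWF}(\nu)$ is $\nu$-truthful.*

*Proof.* Fix the other reports and consider a buyer with true score $x$. Let $R_0,\lambda_0,f_0$ be the revenue curve, level and density when she reports $x$. Let $R_1,\lambda_1,f_1$ be those when she reports $w$. The expression (2) is nondecreasing in $R_\phi(p)$ and nonincreasing in $\lambda$. Hence the level is nondecreasing in her report.

*Case 1: $w>x$.* On $(0,x]$ we have $R_1=R_0$, and $\lambda_1\ge\lambda_0$ gives $f_1\le f_0$ there. Prices in $(x,w]$ give her negative utility. So she gains nothing.

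*Case 2: $w<x$.* Now $R_1(p)=R_0(p)-p\,\mathbf 1[w<p\le x]$ and $\lambda_1\le\lambda_0$. Thus $f_1\ge f_0$ outside $(w,x]$.

We also have $\int f_1\le\int f_0$. If $\lambda_0>a$, this holds because $\int f_0=1$. If $\lambda_0=a$, then $\lambda_1=a$ and $f_1\le f_0$ everywhere. It follows that

$$\int_0^w(x-p)(f_1-f_0)\,dp\le\int_0^w(f_1-f_0)\,dp\le\int_w^x(f_0-f_1)\,dp.$$

Put $c=c(\lambda_0)$, $H=H(\lambda_0)$ and $h(p)=(R_0(p)-\lambda_0)_+$. Lemma 4.1 gives $h(p)\le H$. On $(w,x]$, convexity of $r\mapsto r_+^3$ gives

$$f_1(p)\ge\frac{c\,(h(p)-p)_+^3}{p}\ge f_0(p)-3c\,h(p)^2.$$

Since $p\le 1$, we also have $f_0(p)\ge c\,h(p)^3$. Her gain is therefore

$$\int_0^w(x-p)(f_1-f_0)\,dp-\int_w^x(x-p)f_0\,dp\le c\int_w^x\big(3h(p)^2-(x-p)h(p)^3\big)\,dp.$$

Let $r=x-p$. The maximum of $3h^2-rh^3$ over $0\le h\le H$ is $3H^2-rH^3$ for $r\le2/H$, and $4/r^2$ for $r\ge2/H$. So the gain is at most

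$$c\int_0^{2/H}(3H^2-rH^3)\,dr+c\int_{2/H}^\infty\frac4{r^2}\,dr=4cH+2cH=\nu.\qquad\square$$

### 4.2 Large Markets via Profit Extraction

When $\mathrm{OPT}$ is much larger than $\omega^{-2}$, it is better to extract a noisy estimate of it, following the idea of [10, 11]. The same estimate can decide which auction to run.

> **Sub-mechanism 2: Single-price FL auction, $\mathsf{SFA}(\omega)$**
>
> Draw $Z$ uniformly from $[0,2/\omega]$. Set $T=\mathrm{OPT}(\phi)-Z$ and $\theta=1/(64\omega^2)$.
>
> **Allocation and payment rules:** if $T\ge\theta$, run profit extraction with target $T$. Otherwise run $\mathsf{CWF}(\omega/2)$.

**Theorem 4.3.** *For every $\omega>0$, the auction $\mathsf{SFA}(\omega)$ is single-price and $\omega$-truthful. For every $\phi\in[0,1]^N$, with probability one,*

$$\mathrm{SP}\ge\mathrm{OPT}(\phi)-\Lambda(\mathrm{OPT}(\phi)),\qquad\text{where }\ \Lambda(r)=\min\left\{\frac4\omega,\ 8\left(\frac r\omega\right)^{1/3}\right\}.$$

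*Proof.* Fix a buyer with true score $x$ and the other reports. Let $u_T(w)$ be her expected utility from report $w$ when $T$ is held fixed. By Section 2.2 and Lemma 4.2, $u_T(w)\le u_T(x)+\omega/2$ for every $T$.

Her report changes $\mathrm{OPT}$ by at most 1. It therefore changes the law of $T$ by at most $\omega/2$ in total variation. Since $u_T(x)\in[0,1]$, her total gain is at most $\omega$.

If $T\ge\theta$, the target is feasible because $T\le\mathrm{OPT}$. The loss is then at most $2/\omega=8(\theta/\omega)^{1/3}\le8(\mathrm{OPT}/\omega)^{1/3}$.

If $T<\theta$, Lemma 4.1 bounds the loss by $(384\,\mathrm{OPT}/\omega)^{1/3}\le8(\mathrm{OPT}/\omega)^{1/3}$. Moreover, $\mathrm{OPT}<\theta+2/\omega$. When $\theta\le2/\omega$, the loss is at most $\mathrm{OPT}\le4/\omega$. When $\theta>2/\omega$, it is at most $8(2\theta/\omega)^{1/3}\le4/\omega$. □

### 4.3 Impact of the Test-Production Gap

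The seller need not keep every optimal winner. She can give up the few whose test scores are unusually low. Let $p^*$ attain $\overline{\mathrm{OPT}}$ and put $k^*=n_{\bar\phi}(p^*)$. We assume $\overline{\mathrm{OPT}}>0$, since otherwise there is no profit to lose.

**Lemma 4.4.** *Under Assumptions 1 and 2, for each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\overline{\mathrm{OPT}}-\widehat{\mathrm{OPT}}\le\Gamma_\delta:=\sigma k^*\min\left\{\sqrt{2\ln\frac{k^*}\delta},\ 1+\sqrt{2\ln\frac1{\sigma\delta}}\right\}.$$

*Moreover, $\mathbb E(\overline{\mathrm{OPT}}-\widehat{\mathrm{OPT}})_+\le\sigma N(1+\sqrt{2\ln(eD)})$.*

*Proof.* For $t\ge0$, let $B$ count the buyers with $\bar\phi_i\ge p^*$ and $v_i\eta_i<-t$. Then $\mathbb EB\le k^*e^{-t^2/(2\sigma^2)}$, and

$$\widehat{\mathrm{OPT}}\ge(p^*-t)(k^*-B)\ge\overline{\mathrm{OPT}}-tk^*-B.$$

We apply Markov's inequality with the better of two choices. For $t=\sigma\sqrt{2\ln(k^*/\delta)}$, it gives $\Pr[B\ge1]\le\delta$. For $t=\sigma\sqrt{2\ln(1/(\sigma\delta))}$, it gives $\Pr[B\ge\sigma k^*]\le\delta$. This proves the first claim.

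The expectation is at most $\int_0^1\Gamma_\delta\,d\delta$, and $\Gamma_\delta\le\sigma N(1+\sqrt{2\ln(D/\delta)})$. Jensen's inequality gives the second claim. □

**Theorem 4.5.** *Under Assumptions 1 and 2, with truthful reports, $\mathsf{SFA}(\omega)$ earns*

$$\mathrm{SP}\ge\overline{\mathrm{OPT}}-\min\left\{\frac4\omega,\ 8\left(\frac{\overline{\mathrm{OPT}}}\omega\right)^{1/3}\right\}-\Gamma_\delta$$

*with probability at least $1-\delta$. The same bound holds for $\mathbb E[\mathrm{SP}]$ with $\sigma N(1+\sqrt{2\ln(eD)})$ in place of $\Gamma_\delta$.*

*Proof.* The function $r-\Lambda(r)$ is convex and vanishes at 0, so its positive part is nondecreasing. Put $X=\min\{\widehat{\mathrm{OPT}},\overline{\mathrm{OPT}}\}$. Theorem 4.3 and $\mathrm{SP}\ge0$ give $\mathrm{SP}\ge X-\Lambda(X)\ge X-\Lambda(\overline{\mathrm{OPT}})$. Now apply Lemma 4.4. □

**Remark 1.** Take $\omega=e^\epsilon-1$. If $|\mathcal P|/\delta\ge4$, each loss term in Theorem 4.5 is smaller than its counterpart in (1). At $\omega=1/N$, the bound (1) is empty, while our first loss term is at most $8N^{2/3}$. Unlike EM, our auction is not claimed to be differentially private.

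## 5 LIMITS ON SELLER'S PROFIT WITH A SINGLE PRICE

We say that an auction has *loss at most $L$* if $\mathbb E[\mathrm{SP}]\ge\mathrm{OPT}(\phi)-L$ for every $\phi\in[0,1]^N$. In Sections 5.1 and 5.2 all improvements equal 1, so scores are just bids. These bounds thus hold even if the seller can verify the improvements.

Randomly relabeling the buyers preserves $\omega$-truthfulness and the loss bound. We therefore assume that the law of $P$ is a symmetric function of the reports. Define

$$U_\phi(x)=\mathbb E_\phi(x-P)_+=\int_0^x\Pr\nolimits_\phi[P<r]\,dr.$$

A truthful buyer with score $x$ has expected utility $U_\phi(x)$. Let $\phi'$ be obtained from $\phi$ by raising one score from $w$ to $x$. A buyer with score $x$ could report $w$, so $\omega$-truthfulness implies

$$U_{\phi'}(x)\ge U_\phi(w)+(x-w)\Pr\nolimits_\phi[P<w]-\omega.\tag{3}$$

This is one side of the usual envelope argument [16], with slack $\omega$.

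**Hard profiles.** Let $n=\lfloor N/2\rfloor$, let $1\le m\le n/24$ be an integer, and put $s=3m/n\le1/8$. We fix $n-2m$ scores at 1 and another $n-2m$ at $1/2$. There are $4m$ *floating* buyers with scores in $(1/2,1]$. If $N$ is odd, the last score is 0. The next lemma shows that moving the floating scores by about $s$ must move the price by a constant, unless $L$ is of order $m$.

**Lemma 5.1.** *Suppose the loss is at most $L$, and let $\phi$ be a hard profile.*

*(a) If at most $m$ floating scores exceed $1-s$, then $\Pr_\phi[P\le1/2]\ge1-L/m$.*

*(b) If $\mathrm{OPT}(\phi)\ge n+m$, then $U_\phi(1)\le s+L/m$.*

*Proof.* For $p\le1/2$ we have $R_\phi(p)=2np$. For $1/2<p\le1-s$ we have $R_\phi(p)\le(1-s)(n+2m)\le n-m$.

In case (a), also $R_\phi(p)\le n-m$ for $p>1-s$. So every price above $1/2$ loses at least $m$. In case (b), every price $p\le1-s$ loses at least $m$. The realized loss is nonnegative, so in each case these prices have probability at most $L/m$. Both claims follow. □

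### 5.1 Cost of Approximate Truthfulness via Masking

**Theorem 5.2.** *For $\omega>0$, every $\omega$-truthful single-price auction with loss at most $L$ satisfies*

$$L\ge\frac1{12}\left\lfloor\frac1{24}\min\left\{\frac1\omega,\ \left(\frac N\omega\right)^{1/3},\ \frac{N}{21\log_2^3N}\right\}\right\rfloor.$$

We will raise floating buyers from $1-s$ to 1, one at a time and in small steps, and apply (3) at each step. An auction could weaken (3) by keeping price mass just above the moving buyer. To prevent this, we hide her among other buyers with random scores. Their distribution uses the dyadic construction from private continual counting [4, 8].

**Lemma 5.3 (Masking).** *Let $W\ge1$ be a power of two, $\ell=\log_2(2W)$ and $m\ge1$. There is a random vector $z\in\{0,\dots,W\}^m$ such that all symmetric functions $0\le y_1\le\dots\le y_W\le1$ on $\{0,\dots,W\}^{m+1}$ satisfy*

$$\sum_{k=1}^W\mathbb E\,[\,y_k(0,z)-y_k(k,z)\,]\le\frac{2W\ell^3}{m}.$$

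*Proof.* Consider the dyadic intervals $I\subseteq\{1,\dots,W\}$. Each point lies in exactly $\ell$ of them. Each suffix $\{j,\dots,W\}$ is the disjoint union of a family $\mathcal D_j$ of at most $\ell$ of them.

Put $\beta=W\ell\ln(W+1)\le W\ell^2$. Draw independent variables $\xi_I$ with the probability density

$$\rho(r)=\frac\beta We^{\beta r},\qquad 0\le r\le\frac1{W\ell}.$$

Set $q_k=\sum_{I\ni k}\xi_I\le1/W$ for $k\ge1$, and set $q_0=1-\sum_{k\ge1}q_k\ge0$. Given $\xi$, draw $z_0,z_1,\dots,z_m$ independently from $q$. Let $z=(z_1,\dots,z_m)$.

Define $\kappa_1=y_1$ and $\kappa_j=y_j-y_{j-1}$ for $j\ge2$. Let $F_j(\xi)=\mathbb E[\kappa_j(z_0,z)\mid\xi]$. These are polynomials in $\xi$, with $F_j\ge0$ and $\sum_jF_j\le1$ on the support of $\xi$. Increasing $\xi_I$ moves probability from 0 to each $k\in I$. By symmetry of $\kappa_j$,

$$\frac{\partial F_j}{\partial\xi_I}=(m+1)\sum_{k\in I}\mathbb E[\kappa_j(k,z)-\kappa_j(0,z)\mid\xi].$$

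Since $y_k=\sum_{j\le k}\kappa_j$, the sum in the lemma equals

$$\sum_{j=1}^W\sum_{k\ge j}\mathbb E[\kappa_j(0,z)-\kappa_j(k,z)]=\frac1{m+1}\sum_{j=1}^W\sum_{I\in\mathcal D_j}\mathbb E\left[-\frac{\partial F_j}{\partial\xi_I}\right].$$

Integrate by parts in $\xi_I$. We have $\rho'=\beta\rho$, and the boundary term at the upper endpoint is nonpositive. Hence

$$\mathbb E\left[-\frac{\partial F_j}{\partial\xi_I}\right]\le\rho(0)+\beta\,\mathbb EF_j=\frac\beta W+\beta\,\mathbb EF_j.$$

Summing over $I$ and $j$ gives a total of at most $2\beta\ell/(m+1)\le2W\ell^3/m$. □

*Proof of Theorem 5.2.* Let $m$ be the value of the floor in the statement. We may assume $m\ge1$. Since $n\ge N/3$, we have $m\le n/(168\log_2^3N)$, so the hard profiles are defined.

Let $W\ge1$ be the smallest power of two with $W\ge72m^2/n$. Then

$$W\le\max\{1,144m^2/n\}\le n,\qquad \ell=\log_2(2W)\le\log_2N.$$

Put $d=s/W$ and $t_k=1-s+kd$ for $0\le k\le W$.

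Draw $z$ as in Lemma 5.3, and give $m$ floating buyers the scores $t_{z_1},\dots,t_{z_m}$. Call the other $3m$ floating buyers *movers*. Let $\phi^\tau$ be the profile in which the first $\tau$ movers have score 1 and the rest have score $t_0$. In $\phi^{3m}$ at least $n+m$ scores equal 1. So for every $z$, Lemma 5.1 gives

$$U_{\phi^0}(1)-U_{\phi^{3m}}(1)\ge\frac12\Big(1-\frac Lm\Big)-s-\frac Lm.\tag{4}$$

Fix $\tau<3m$. Let $y_k(j,z)$ be the probability that $P<t_k$ in the profile obtained from $\phi^\tau$ by placing mover $\tau+1$ at $t_j$. These functions are nondecreasing in $k$ and symmetric in their $m+1$ arguments. Applying (3) to each of this mover's $W$ steps gives

$$U_{\phi^{\tau+1}}(1)\ge U_{\phi^\tau}(t_0)+d\sum_{k=0}^{W-1}y_k(k,z)-W\omega.$$

The integral formula for $U$ gives

$$U_{\phi^\tau}(1)\le U_{\phi^\tau}(t_0)+d\sum_{k=1}^Wy_k(0,z).$$

Subtract the two bounds, using $y_0\ge0$ and $y_W\le1$. Then take expectations and apply Lemma 5.3:

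$$\mathbb E\big[U_{\phi^\tau}(1)-U_{\phi^{\tau+1}}(1)\big]\le\frac{2s\ell^3}m+\frac sW+W\omega.$$

Summing over the $3m$ movers and comparing with (4), we obtain

$$\frac12-\frac{3L}{2m}\le\frac{21m\ell^3}n+\frac{9m^2}{nW}+3mW\omega.$$

The first two terms on the right are each at most $1/8$, by the bound on $m$ and the choice of $W$. The third is at most $\max\{3m\omega,\,432m^3\omega/n\}$. This is also at most $1/8$, because $m\le1/(24\omega)$ and $m^3\le N/(24^3\omega)$. Hence $L\ge m/12$. □

### 5.2 Cost of Exact Truthfulness

When $\omega=0$, arbitrarily small steps cost nothing, and the logarithms can be removed. The result is an additive counterpart, for bounded scores, of the impossibility theorem in [11].

**Theorem 5.4.** *Every single-price auction that is truthful in expectation and has loss at most $L$ satisfies $L\ge\frac2{11}\lfloor N/48\rfloor$.*

*Proof.* Take $m=\lfloor N/48\rfloor$ and $M=4m$. We may assume $m\ge1$ and $L\le m$. Fix a small $\gamma>0$ and a large $Q$. Draw independent gaps $g_1,\dots,g_{M-1}$ with density $\rho(r)=1/(Qr)$ on $[\gamma e^{-Q},\gamma]$.

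Let $t_-=1-s-M\gamma$ and $t_+=1-M\gamma$. For $t\in[t_-,t_+]$, give floating buyer $i$ the score $t+g_1+\dots+g_{i-1}$. Let $u_i(t,g)$ be her utility, and put $y_i=(u_{i+1}-u_i)/g_i\in[0,1]$. By the integral formula for $U$, $y_i$ is at most the probability that $P$ is below the score of buyer $i+1$.

Raise the floating scores by $h\le t_+-t$, one at a time, starting with the highest. Let $e_i$ denote the unit vectors, with $e_M=0$. Raising buyer $i+1$ changes the gaps from $g+he_{i+1}$ to $g+he_i$. So (3) gives

$$u_i(t,g+he_i)+(g_i+h)\,y_i(t,g+he_i)\ge u_{i+1}(t,g+he_{i+1})+h\,y_i(t,g+he_{i+1}).$$

Raising buyer 1 gives $u_1(t+h,g)\ge u_1(t,g+he_1)$. We add these inequalities and use $u_M=u_1+\sum_ig_iy_i$ at $(t,g)$:

$$u_1(t+h,g)-u_1(t,g)\ge\sum_{i<M}\Big[h\,y_i(t,g+he_{i+1})+g_i\,y_i(t,g)-(g_i+h)\,y_i(t,g+he_i)\Big].\tag{5}$$

Let $y$ be any measurable function with values in $[0,1]$, and let $r$ have density $\rho$. Below, $h\to0$ and the implied constants depend only on $\gamma$ and $Q$. Since $\rho$ has bounded variation, $\mathbb Ey(r+h)\ge\mathbb Ey(r)-O(h)$. Also,

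$$\mathbb E[(r+h)y(r+h)-r\,y(r)]=\int r\,[\rho(r-h)-\rho(r)]\,y(r)\,dr\le h\,\mathbb Ey(r)+\frac hQ+O(h^2).$$

Indeed, the weight $r[\rho(r-h)-\rho(r)]$ equals $h\rho(r)+O(h^2)$ where both densities are positive. It equals $1/Q+O(h)$ on $(\gamma,\gamma+h]$, and it is nonpositive elsewhere.

Applying these estimates with the other gaps fixed, each bracket in (5) has expectation at least $-h/Q-O(h^2)$. Divide $[t_-,t_+]$ into equal steps and let $h\to0$. This gives

$$\mathbb Eu_1(t_+,g)\ge\mathbb Eu_1(t_-,g)-M/Q.$$

At $t_-$, Lemma 5.1(a) gives $u_1\ge(3/8-M\gamma)(1-L/m)$. At $t_+$, we have $\mathrm{OPT}\ge t_+(n+2m)\ge n+m$ for small $\gamma$, so Lemma 5.1(b) gives $u_1\le1/8+L/m$. Letting $Q\to\infty$ and $\gamma\to0$ yields $L\ge2m/11$. □

**Remark 2.** Theorems 5.2 and 5.4 also cover auctions with nonnegative payments that are individually rational and envy-free only in expectation (see [7]). Let $x_i$ and $\pi_i$ be buyer $i$'s winning probability and expected payment at $\phi$. Put $U(r)=\max\{0,\max_j(rx_j-\pi_j)\}$. The two properties say that $U(\phi_i)=\phi_ix_i-\pi_i$.

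The function $U$ is convex, vanishes at 0, and has slopes in $[0,1]$. Hence $U(r)=\mathbb E(r-P)_+$ for some random $P\in[0,\infty]$. As $x_i$ is a subgradient of $U$ at $\phi_i$, it lies between $\Pr[P<\phi_i]$ and $\Pr[P\le\phi_i]$. Posting $P$ with suitable tie-breaking thus reproduces every $x_i$ and $\pi_i$.

### 5.3 Cost of the Test-Production Gap

**Theorem 5.5.** *Let $D\ge256$ and $\mu=(2+4\sqrt{2\ln D})/D$. There is an instance satisfying Assumptions 1 and 2 on which, with truthful reports, every single-price auction always has*

$$\overline{\mathrm{OPT}}-\mathrm{SP}\ge\sigma N\sqrt{2\ln(1/\mu)}.$$

*The right side is at least $\sigma N\sqrt{\ln D}$, and it equals $(1-o(1))\,\sigma N\sqrt{2\ln D}$ as $D\to\infty$.*

*Proof.* For $D\ge256$ we have $1/D\le\mu\le D^{-1/2}\le1/16$. Also $\ln(1/\mu)=\ln D-O(\ln\ln D)$. This proves the last sentence.

Put $t=\sigma\sqrt{2\ln(1/\mu)}$ and $k=\lceil2Nt\rceil$. Then $t\le\sqrt{2\ln D}/D$, so $2k/N\le4t+2/N\le\mu$. Take $v_i=1$ and $\bar\alpha_i=1/2$ for all $i$. Let $\eta$ be a uniformly random arrangement of $k$ entries $-t$, $k$ entries $t$ and $N-2k$ zeros.

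We check Assumption 2. For integers $j\ge1$,

$$\mu\,(2\ln(1/\mu))^j\le(2j/e)^j\le\prod_{i=1}^j(2i-1)=\frac{(2j)!}{2^jj!}.$$

The first inequality holds because $e^{-r}(2r)^j$ is largest at $r=j$. The second holds because concavity gives $2\ln(2i-1)\ge\int_{2i-2}^{2i}\ln r\,dr$. Therefore

$$\mathbb Ee^{x\eta_i}\le1+\mu\sum_{j\ge1}\frac{(xt)^{2j}}{(2j)!}\le\sum_{j\ge0}\frac{(x\sigma)^{2j}}{2^jj!}=e^{x^2\sigma^2/2}.$$

Finally, $\overline{\mathrm{OPT}}=N/2$. Since $2Nt\le k\le N/32$,

$$\mathrm{SP}\le\widehat{\mathrm{OPT}}=\max\Big\{N\big(\tfrac12-t\big),\ \tfrac{N-k}2,\ k\big(\tfrac12+t\big)\Big\}=\frac N2-Nt.\qquad\square$$

**Corollary 5.6.** *Let $D\ge256$ and $21^3(\log_2N)^9/N^2\le\omega\le1/24$. Under Assumptions 1 and 2, the smallest worst-case value of $\overline{\mathrm{OPT}}-\mathbb E[\mathrm{SP}]$ among $\omega$-truthful single-price auctions is*

$$\Theta\left(\min\left\{\frac1\omega,\left(\frac N\omega\right)^{1/3}\right\}+\sigma N\sqrt{\ln D}\right),$$

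*with absolute constants. The auction $\mathsf{SFA}(\omega)$ attains this order without knowing $\sigma$.*

*Proof.* The upper bound is Theorem 4.5. For the lower bound, zero noise satisfies Assumption 2, so Theorem 5.2 applies. The range of $\omega$ makes the third term of its minimum redundant. The range also forces $N\ge576$, so the argument of the floor is at least 1, and the floor is at least half of its argument. Theorem 5.5 supplies the noise term. The larger of the two lower bounds is at least half their sum. □

## 6 RELATED WORK

**Pricing FL.** The performance-based template, the noise model and the production benchmark are due to Li et al. [13]. Lemma 4.4 refines the discounting argument in their Lemma 5.3.

**Single-price auctions.** The closest earlier work is by Goldberg and Hartline [11]. They show that no truthful envy-free auction is constant-competitive, and they give envy-free auctions that are truthful with high probability. The $O(1/\omega)$ branch of Theorem 4.3 adapts their idea. The cube-root branch and the lower bounds in terms of $\omega$ are the new parts of the tradeoff.

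**Smooth price selection.** McSherry and Talwar [14] obtain approximate truthfulness from differential privacy. Epasto et al. [9] use a sparse soft-max to get profit guarantees that hold with probability one, with loss still proportional to $1/\omega$. Truncated powers like those in (2) are known as sparse alternatives to soft-max [18].

The idea of offsetting a buyer's influence by her risk of missing a purchase appears in Nissim, Smorodinsky and Tennenholtz [17]. They mix EM with a random commitment and obtain exact truthfulness for finite sets of types and prices. Theorem 5.4 shows that exact truthfulness with vanishing loss per buyer is impossible for scores ranging over $[0,1]$.

**Other relaxations.** When values are drawn independently from a common distribution, single-price auctions can be approximately truthful on average over the other bids [1, 6, 12]. Our guarantees hold for every profile. When different prices are allowed, exact truthfulness is compatible with nearly optimal profit in large markets [2]. In that model, optimal competitive ratios are known [5], as is the optimal order of the additive loss for two-valued bids [3].

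## 7 CONCLUSIONS

We gave a single-price FL auction that improves both loss terms in the profit guarantee of [13]. It is optimal up to constant factors in the range of Corollary 5.6. For positive $\omega$ below $\mathrm{polylog}(N)/N^2$, we only place the optimal loss between $\Omega(N/\log^3N)$ and $N$. Closing that gap, finding the best constants, and testing the auction at practical market sizes remain open.
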